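# The Value of Cooperative Randomization in Decentralized Neyman–Pearson Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Let $N$ sensors with conditionally independent observations send $D$-valued messages to a fusion center that tests between two hypotheses at false alarm level $\alpha$. Let $\beta$ be the least miss probability when the sensors and the fusion center randomize independently, and $\overline\beta$ the least when they share a coin. We study the worst-case relation between the two. First, $\overline\beta\ge\beta^2/(1-\alpha)$, and for every $\alpha$ equality is approached by large systems of identical one-bit sensors. Second, $\beta\le 13\,\overline\beta^{\,N/(2N-1)}$, and one-bit examples with small $\alpha$ show that the exponent cannot be improved. Third, consider the best exponent $\kappa$ in a bound $\overline\beta\ge c(N,D)\beta^\kappa$ valid for all distributions and all $\alpha$. Its supremum over $N$ is $1+(1+o(1))(\ln D)/D$ as $D\to\infty$.**

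## I. INTRODUCTION

Consider $N$ sensors whose observations are independent under each of two hypotheses. Every sensor quantizes its observation, and a fusion center decides between the hypotheses on the basis of the quantized values [8]. In the Neyman–Pearson version of the problem, the miss probability is minimized subject to a bound on the false alarm probability. Tsitsiklis [9] derived the optimality of likelihood-ratio quantizers for this problem from the geometry of the set of all quantizers. He also cautioned that the optimal receiver operating characteristic (ROC) need not be concave, so that Lagrange multiplier arguments can fail. The difficulty disappears if the outcome of one coin toss is announced to the whole system [9, Section VI, Remarks 2 and 5].

We ask how much this coin can be worth. Equivalently, how far can the ROC lie below its concave envelope, and how large can the duality gap be?

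Examples of nonconcavity, and conditions under which various kinds of randomization are useful, appear in [7], [10], [12], [5], [4]. The geometry of a single quantizer has recently been developed further in [3], [11], and worst-case bounds on the loss due to quantization itself are given in [2], [6]. We know of no earlier worst-case analysis of the loss due to the absence of a shared coin.

We obtain three sharp answers. The coin can essentially square the miss probability, but it can do no more. With $N$ sensors, the exponent $2$ becomes $2-1/N$. With $D$ messages and arbitrarily many sensors, it becomes $1+(1+o(1))(\ln D)/D$. These are worst-case statements, and the last two include the choice of the false alarm level. Throughout, the fusion center may randomize privately.

### Summary of the paper

Section II defines the two classes of strategies and reduces the cooperative problem to a mixture of two monotone strategies.

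Section III proves the square law and shows that it is sharp at every false alarm level $\alpha$. As a corollary, the supremum of the duality gap is $(1-\alpha)/4$.

Section IV treats a fixed number of sensors. The upper bound rests on finding one sensor that can imitate part of the effect of the coin.

Section V treats large message alphabets. The upper bound shows that every sensor can spare one message at a small cost, and a construction with at most $D^3$ sensors shows that this cost is asymptotically unavoidable.

## II. STRATEGIES

Let $N\ge2$ and $D\ge2$. Sensor $i$ observes $Y_i$, and $Y_1,\dots,Y_N$ are independent under each of the hypotheses $H_1,H_2$. We write $\mathcal P_1,\mathcal P_2$ for the corresponding probabilities. A *problem* consists of these distributions and a level $\alpha\in(0,1)$.

A decision in favor of $H_2$ is called an *alarm*. We let $P_F=\mathcal P_1(\text{alarm})$ and $P_M=\mathcal P_2(\text{no alarm})$.

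An *independent strategy* consists of a randomized quantizer with values in $\{1,\dots,D\}$ for each sensor, and a randomized fusion rule. All of these randomizations are mutually independent. A *cooperative strategy* is a finite mixture of independent strategies. We denote by $\beta$ and $\overline\beta$ the infimum of $P_M$, subject to $P_F\le\alpha$, over independent and cooperative strategies, respectively. Thus,
$$\overline\beta\le\beta\le1-\alpha .$$
As a function of $\alpha$, $\overline\beta$ is the convex envelope of $\beta$, and $\beta-\overline\beta$ is the Lagrangian duality gap.

*Definition 2.1:* We let $\kappa(N,D)$ be the infimum of all $\kappa\ge1$ for which there exists $c>0$ such that $\overline\beta\ge c\beta^\kappa$ in every problem with $N$ sensors and $D$ messages.

The fusion center can simulate an uninformative sensor, so $\kappa(N,D)$ is nondecreasing in $N$.

### Monotone Strategies

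Let $L_i\in[0,\infty]$ be the likelihood ratio of $H_2$ to $H_1$ at sensor $i$, and let $\Phi_i$ be its distribution function under $H_2$. Using a private uniform random variable $\xi_i$ on $[0,1]$, define
$$U_i=(1-\xi_i)\Phi_i(L_i-)+\xi_i\Phi_i(L_i).$$
Then $U_i$ is uniform on $[0,1]$ under $H_2$. By the Neyman–Pearson lemma,
$$G_i(v)=\mathcal P_1(U_i\le v)$$
is the largest $\mathcal P_1$-probability of a randomized event at sensor $i$ whose $\mathcal P_2$-probability is $v$. In particular, $G_i$ is nonnegative, concave, and continuous on $[0,1]$.

*Definition 2.2:* a) A *threshold quantizer* has thresholds $0\le t_1\le\dots\le t_D=1$ and sends the least $k$ for which $U_i\le t_k$.

b) A *monotone strategy* uses threshold quantizers and a deterministic fusion rule under which increasing a message never cancels an alarm.

The next lemma is standard (cf. [9], [10]). A proof is included in the Appendix.

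*Lemma 2.1:* a) Any independent strategy can be replaced by one that uses threshold quantizers, without increasing $P_F$ or $P_M$.

b) Suppose that $\overline\beta<\beta$. Then there exist $s\in(0,1)$ and monotone strategies $A,B$, with false alarm probabilities $a<\alpha<b$ and miss probabilities $\beta_A,\beta_B$, such that
$$\alpha=b-s\Delta,\qquad \overline\beta=s\beta_A+(1-s)\beta_B,\qquad\text{where }\Delta=b-a. \tag{2.1}$$

We record some consequences of part b). Since $A$ is feasible,
$$\beta\le\beta_A\le\overline\beta/s,\qquad \beta_B\le\overline\beta/(1-s). \tag{2.2}$$
Run $A$ and $B$ on the same vector $(U_1,\dots,U_N)$, and let $E$ be the event that $B$ gives an alarm and $A$ does not. Then
$$\mathcal P_1(E)\ge\Delta. \tag{2.3}$$
Finally, if $A$ gives no alarm at a point $(v_1,\dots,v_N)$, it gives none in the box $\prod_i[0,v_i]$. Therefore,
$$v_1v_2\cdots v_N\le\beta_A. \tag{2.4}$$

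## III. THE SQUARE LAW

*Proposition 3.1:* In every problem, $\overline\beta\ge\beta^2/(1-\alpha)$.

*Proof:* Define the affine function
$$\ell(x)=\frac{\beta}{1-\alpha}\left(1-\frac{1-\beta}{\alpha}\,x\right).$$
We show that every independent strategy satisfies $P_M\ge\ell(P_F)$.

Suppose that $P_F\le\alpha$. By adding alarms at random until the false alarm probability equals $\alpha$, we obtain $\beta\le P_M(1-\alpha)/(1-P_F)$. Since $(1-\beta)/\alpha\ge1$, this gives $P_M\ge\ell(P_F)$.

Suppose that $P_F>\alpha$. By keeping each alarm with probability $\alpha/P_F$, we obtain $1-\beta\ge(1-P_M)\alpha/P_F$. Hence $P_M\ge1-(1-\beta)P_F/\alpha$. Since $P_M\ge0$ and $\beta/(1-\alpha)\le1$, we again have $P_M\ge\ell(P_F)$.

The inequality is preserved by mixtures, and $\ell$ is nonincreasing. Thus $\overline\beta\ge\ell(\alpha)=\beta^2/(1-\alpha)$. Q.E.D.

This argument is a relative of the classical fact that a quasi-concave function is within a factor of two of its least concave majorant [1, Ch. 2]. It does not use the independence of the observations. One might expect independence to improve the bound, since a large system can divide its sensors between two quantizers instead of tossing a coin. We now show that it does not.

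### A Three-Letter Example

Let $D=2$ and $u,w,s\in(0,1)$. Each sensor observes a letter in $\{0,1,2\}$, with probabilities
$$(1-w,\ w,\ 0)\ \text{ under }H_1,\qquad (0,\ u,\ 1-u)\ \text{ under }H_2. \tag{3.1}$$
The level is $\alpha=(1-s)w^N$.

*Lemma 3.1:* In this problem, $\overline\beta=su^N$. Furthermore, for every independent strategy there exist a sum $J$ of $N$ independent Bernoulli random variables and a $[0,1]$-valued random variable $r$ such that
$$P_M\ge \mathbf E[u^Jr],\qquad P_F\ge\mathbf E[w^{N-J}(1-r)]. \tag{3.2}$$

*Proof:* Let $\gamma_A$ send the higher message exactly when the letter is $2$, and let $\gamma_B$ do so exactly when the letter is nonzero. If all sensors use $\gamma_A$, the OR rule gives $(P_F,P_M)=(0,u^N)$. If all use $\gamma_B$, the AND rule gives $(w^N,0)$. Mixing the two yields $\overline\beta\le su^N$. Conversely, a feasible strategy must withhold the alarm on the observation $(1,\dots,1)$ with probability at least $s$, so equality holds.

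For the second part, Lemma 2.1(a) lets us assume threshold quantizers. A threshold larger than $u$ can be simulated by the fusion center from the threshold $u$. A threshold at most $u$ amounts to a private random choice between $\gamma_A$ and $\gamma_B$.

Let $J$ be the number of sensors that choose $\gamma_A$. Given the choices, consider the message vector that is low at these sensors and high at the others. It has probability $w^{N-J}$ under $H_1$ and $u^J$ under $H_2$. Taking $r$ to be the probability of no alarm on this vector, we obtain (3.2). Q.E.D.

*Proposition 3.2:* Let $\alpha\in(0,1)$ and $0<p<1-\alpha$. There exist problems of level $\alpha$, with $N$ identical sensors and $D=2$, in which $\overline\beta=p^2/(1-\alpha)$ and $\beta\to p$ as $N\to\infty$.

*Proof:* In (3.1), let $u^N=p/(1-\alpha)$, $w^N=\alpha/(1-p)$, and $s=p$. Lemma 3.1 gives the value of $\overline\beta$, and Proposition 3.1 gives $\beta\le p$.

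Consider a feasible independent strategy. Let $j=\mathbf E[J]$ and $\mu=u^jw^{j-N}$. By (3.2),
$$P_M+\mu\alpha\ge\mathbf E\min\{u^J,\mu w^{N-J}\}=u^j\,\mathbf E\min\{u^{J-j},w^{j-J}\}.$$
Both $\ln u$ and $\ln w$ are $O(1/N)$, and $\mathbf E|J-j|\le\sqrt N/2$. Hence, uniformly over strategies,
$$P_M\ge u^j(1-\alpha w^{j-N})-O(N^{-1/2}).$$
The first term is a positive, log-concave function of $j\in[0,N]$ that equals $p$ at both endpoints. It is therefore at least $p$. Q.E.D.

Maximizing $p-p^2/(1-\alpha)$, we obtain the following.

*Corollary 3.1:* The supremum of $\beta-\overline\beta$ over all $N$, all $D$, and all problems of level $\alpha$ is $(1-\alpha)/4$.

## IV. A FIXED NUMBER OF SENSORS

The square law comes from canceling alarms blindly. With $N$ sensors we can do better. By (2.4), whenever $A$ gives no alarm, some $U_i$ is at most $\beta_A^{1/N}$. That sensor can veto alarms at a small cost, and it does not need an additional message to do so.

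*Proposition 4.1:* For every $D\ge2$ and every problem with $N$ sensors,
$$\beta\le13\,\overline\beta^{\,N/(2N-1)}.$$

*Proof:* By Proposition 3.1, we may assume that $0<\overline\beta<\beta$. We use Lemma 2.1(b) and write $\overline\beta=\rho^{2N-1}$. We must show that $\beta\le13\rho^N$.

If $\rho>1/6$, Proposition 3.1 gives $\beta\le\rho^{N-1/2}\le3\rho^N$. If $s\ge\rho^{N-1}$, then (2.2) gives $\beta\le\rho^N$. We therefore assume that $\rho\le1/6$ and $s<\rho^{N-1}$. With $u=(\overline\beta/s)^{1/N}$, we have
$$\beta_A\le u^N,\qquad u\ge\rho,\qquad su\le\rho^N,\qquad \beta_B\le\tfrac65\rho^{2N-1}.$$

We first select a sensor. Let
$$X_i=\int_{\rho^{N-1}}^{eu}\mathbf 1\{U_i\le v\}\,\frac{dv}{v}.$$
We claim that $\sum_iX_i\ge N-1$ on the event $E$. If some $U_i\le\rho^{N-1}$, then
$$X_i\ge1+(N-2)\ln(1/\rho)\ge N-1.$$
Otherwise, $X_i\ge1+\ln(u/U_i)$ for every $i$, and (2.4) gives $\sum_iX_i\ge N$. This proves the claim.

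It follows that, under $\mathcal P_1(\cdot\mid E)$, some $X_i$ has expectation at least $1/2$. Since $e/6<1/2$, there exists $v\ge\rho^{N-1}$ such that
$$\mathcal P_1(U_i\le v\mid E)\ge\frac{v}{6u}.$$
Let $\theta=6su/v$, and note that $\theta\le6\rho\le1$. Now replace $v$ by $\min\{v,1\}$. Using (2.3), we have
$$\theta\,\mathcal P_1(B\text{ gives an alarm},\ U_i\le v)\ge s\Delta,\qquad\theta v\le6\rho^N. \tag{4.1}$$

It remains to modify $B$ so that $P_F$ drops by at least the left-hand side of the first inequality in (4.1). By (2.1), the modified strategy will be feasible. Let $q$ be the lowest threshold of sensor $i$ under $B$.

*Case 1: $q>v$.* Sensor $i$ reports only whether $U_i\le v$. The fusion center applies the rule of $B$ as if sensor $i$ had sent message 1. If $U_i\le v$, it then cancels any alarm with probability $\theta$. By monotonicity, this achieves the required drop in $P_F$.

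Under $B$, message 1 has $\mathcal P_2$-probability $q$ and is independent of the other messages. Therefore,
$$P_M\le\beta_B/q+\theta v\le\tfrac65\rho^N+6\rho^N.$$

*Case 2: $q\le v$.* When $q<U_i\le v$, sensor $i$ replaces its message by 1 with probability $\theta$. Message 1 now has probabilities
$$p_1=(1-\theta)G_i(q)+\theta G_i(v),\qquad p_2=(1-\theta)q+\theta v$$
under $H_1$ and $H_2$, respectively. Concavity gives $G_i(q)\ge qG_i(v)/v$, and hence $p_1\ge p_2G_i(v)/v$. The fusion center applies the rule of $B$, except that, on receiving message 1 from sensor $i$, it cancels any alarm with probability $\theta v/p_2\le1$.

Fix the messages of the other sensors. If message 1 then produces an alarm under $B$, so does every message. In that case, the conditional false alarm probability drops by $p_1\theta v/p_2\ge\theta G_i(v)$. If message 1 produces no alarm, the change at the sensor removes a fraction $\theta$ of the alarms with $U_i\le v$. In both cases we obtain the required drop.

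Each of the two changes adds at most $\theta v$ to the miss probability. Thus $P_M\le\beta_B+2\theta v\le13\rho^N$. Q.E.D.

*Proposition 4.2:* For every $N\ge2$ and $u\in(0,1/2)$, there exists a problem with $N$ identical sensors and $D=2$ in which
$$\overline\beta=u^{2N-1},\qquad\beta\ge(1-2u)u^N.$$

*Proof:* Use (3.1) with $s=u^{N-1}$ and $w=u^{N+1}$. Lemma 3.1 gives the value of $\overline\beta$.

Consider a feasible independent strategy. Let $\theta_i$ be the probability that the $i$th summand of $J$ is zero, and let $\Theta=\prod_i\theta_i$. By (3.2), $\mathbf E[w^{-J}(1-r)]\le1-s$. Hence
$$\mathbf E[(1-r)\mathbf 1\{J\ge1\}]\le w,\qquad \mathbf E[(1-r)\mathbf 1\{J=0\}]\le\min\{\Theta,1-s\}.$$
Define $g(\Theta)=(u+(1-u)\Theta^{1/N})^N$. Hölder's inequality gives
$$\mathbf E[u^J]=\prod_i\big(u+(1-u)\theta_i\big)\ge g(\Theta).$$
The binomial expansion shows that $g$ is increasing and concave. Consequently,
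$$P_M+w\ge g(\Theta)-\min\{\Theta,1-s\}\ge\min\{g(0),\ g(1-s)-(1-s)\}.$$
Here $g(0)=u^N$. The inequality of arithmetic and geometric means gives $g(\Theta)\ge\Theta^{1-u}$, so that
$$g(1-s)-(1-s)\ge(1-s)\big((1-s)^{-u}-1\big)\ge(1-s)us\ge(1-u)u^N.$$
Subtracting $w=u^{N+1}$ completes the proof. Q.E.D.

*Corollary 4.1:* For all $N,D\ge2$, we have $\kappa(N,D)\le\kappa(N,2)=2-1/N$.

## V. LARGE MESSAGE ALPHABETS

The examples so far use one-bit messages. We now show that larger alphabets force the exponent toward 1 at a rate that does not depend on the number of sensors, and we identify that rate.

### An Upper Bound

The idea is that every sensor merges two of the messages it uses under $B$, and spends the freed message on one threshold of $A$. The difficulty is to keep the losses from the $N$ mergers from compounding.

*Proposition 5.1:* Let $T>1$ and $0<\eta<1$, and suppose that
$$D>3+\frac T\eta+\frac{\ln T}{\ln(1+(1-\eta)/T)}. \tag{5.1}$$
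Then $\beta\le6D^{2N}\,\overline\beta^{\,T/(T+1)}$ in every problem. In particular, $\kappa(N,D)\le1+1/T$ for every $N$.

*Proof:* As before, we assume that $0<\overline\beta<\beta$ and use Lemma 2.1(b). Let $Z=D^N$, and define $\epsilon$ by $\epsilon^{T+1}=3\overline\beta$. It suffices to prove that $\beta\le2Z^2\epsilon^T$. This is clear if $\epsilon\ge1$, and it follows from (2.2) if $s>1/(2Z^2)$. We therefore assume that $\epsilon<1$ and $s\le1/(2Z^2)$. In particular, $\beta_B<\epsilon^{T+1}$.

Write $\epsilon^{x_i(k)}$, with $x_i(k)\in[0,\infty]$, for the $\mathcal P_2$-probability that sensor $i$ sends $k$ under $B$. For a message vector $m$, let $x(m)=\sum_ix_i(m_i)$. Call $m$ an *alarm vector* if $B$ gives an alarm on it. The bound on $\beta_B$ shows that
$$x(m)\le T+1\quad\Longrightarrow\quad m\text{ is an alarm vector}. \tag{5.2}$$
We may also assume that
$$m\text{ is an alarm vector and }x(m)\ge T\quad\Longrightarrow\quad\mathcal P_1(m)<s\Delta. \tag{5.3}$$
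Indeed, canceling the alarm on a vector that violates (5.3) gives a feasible strategy with $P_M\le2\epsilon^T$.

Let $c$ be an alarm vector of largest $\mathcal P_1$-probability, and let $z_i=x_i(c_i)$. Since $\mathcal P_1(c)\ge b/Z\ge s\Delta$, (5.3) gives $\sum_iz_i<T$.

*Choice of the mergers.* We claim that each sensor $i$ has a pair of messages $k,k+1$ of one of the following types.

i) Either $x_i(k+1)>T$, or
$$x_i(k)\le x_i(k+1)+\frac{(1-\eta)x_i(k+1)+\eta z_i}{T}. \tag{5.4}$$

ii) We have $k+1=c_i$ and $z_i\le x_i(k)\le z_i+1$.

Suppose not. Since there is no pair of type i), $x_i(k)$ is strictly decreasing in $k$, and the $D-1$ numbers $x_i(2),\dots,x_i(D)$ lie in $[0,T]$. Since there is no pair of type ii), none of them lies in $(z_i,z_i+1]$. The failure of (5.4) shows that at most $1+T/\eta$ of them lie in $[0,z_i]$. It also shows that at most $1+\ln T/\ln(1+(1-\eta)/T)$ of them lie in $(1,T]$. This contradicts (5.1).

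Choose one such pair for each sensor. Represent both of its messages by $k$ for type i), and by $k+1$ for type ii). Let $\hat m$ be the result of making these replacements in $m$. Let $B'$ give an alarm on $m$ exactly when $B$ gives one on $\hat m$. The strategy $B'$ needs only threshold quantizers with $D-1$ messages.

*Misses under $B'$.* Suppose that $x(m)\le T$. Replacements of type ii) do not increase $x$. By (5.4), those of type i) increase it by a total of at most
$$\frac{(1-\eta)x(m)+\eta\sum_iz_i}{T}\le1.$$
By (5.2), $B'$ gives an alarm on $m$. Hence the miss probability of $B'$ is at most $Z\epsilon^T$.

*False alarms under $B'$.* For a pair of type ii), lowering $c_i$ to $k$ in $c$ produces an alarm vector, by (5.2). The choice of $c$ then shows that message $k$ is no more likely than $k+1$ under $H_1$.

Suppose that $B'$ gives an alarm on $m$ and $B$ does not. Make only the replacements of type ii) in $m$. The result is componentwise at least $\hat m$, so it is an alarm vector. Now undo these replacements one at a time. No step increases the $\mathcal P_1$-probability, and no step increases $x$ by more than 1.

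At some step, we pass from an alarm vector $m'$ to a vector without an alarm. By (5.2), $x(m')>T$. Then (5.3) gives $\mathcal P_1(m)\le\mathcal P_1(m')<s\Delta$. Thus the new alarms of $B'$ have total $\mathcal P_1$-probability at most $Zs\Delta$.

*Use of the freed messages.* By (2.3), some message vector of $A$ without an alarm covers a part of $E$ of $\mathcal P_1$-probability at least $\Delta/Z$.Let $v_1,\dots,v_N$ be the upper thresholds of its messages, and let $V$ be the event that $U_i\le v_i$ for all $i$. Then $\mathcal P_2(V)\le\beta_A$ by (2.4). Moreover, the alarms of $B$ inside $V$ have $\mathcal P_1$-probability at least $\Delta/Z$.

Each sensor adds the threshold $v_i$ to its quantizer, and so uses at most $D$ messages. The fusion center follows $B'$, except that on $V$ it cancels alarms with probability $\theta=2Z^2s\le1$. We obtain
$$P_F\le b+Zs\Delta-\theta\Delta/Z=b-Zs\Delta\le\alpha,$$
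$$P_M\le Z\epsilon^T+\theta\beta_A\le Z\epsilon^T+2Z^2\overline\beta\le2Z^2\epsilon^T.$$
Q.E.D.

### A Matching Lower Bound

We construct sensors with $D+1$ letters. Any one sensor can afford to confuse some pairs of letters, but the system cannot afford to let $T$ sensors confuse the same essential pair. There is room for about $T\ln T$ letters with this property.

*Proposition 5.2:* Let $T$ be a positive integer with $T+2\le D\le T\ln T-3T$, and let $N=TD^2+1$. Then $\kappa(N,D)\ge1+1/T$.

*Proof:* For each integer $n\ge1$ with $3(n+1)\le T$, let
$$S_n=\left\{\frac jn:\ j\text{ integer},\ \frac{Tn}{n+1}<j\le T-1\right\}.$$
We have $S_n\subset(T/(n+1),\,(T-1)/n]$. Hence these sets are disjoint, and their elements exceed 3. Since $|S_n|\ge T/(n+1)-1$, their union has at least $T\ln T-3T$ elements.

Choose $D-3$ of these elements and adjoin $0$, $T$, and $T+1$, to form a set $S$ with $D$ elements. For any $x<x'$ in $S$, there exist integers $1\le n\le T$ and $0\le h\le T$ such that
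$$nx+h=T,\qquad nx'+h\ge T+1. \tag{5.5}$$
Indeed, if $x=j/n\in S_n$, then $x'\ge x+1/n$, and we take $h=T-j$. If $x$ is $0$ or $T$, we take $n=1$ and $h=T-x$.

*The distributions.* There are $N_0=TD^2$ *ordinary* sensors, with alphabet $S\cup\{\circ\}$. There is one *special* sensor, with alphabet $\{0,1,\dots,T\}\cup\{*\}$. Let $K=2\cdot T!$, and let $\epsilon>0$ be small. At each sensor, the probabilities of the letters are proportional to the following weights.

| Letter | Under $H_1$ | Under $H_2$ |
|---|---|---|
| a number $x$ | $\epsilon^{-Kx}$ | $\epsilon^{x}$ |
| $\circ$ | $1$ | $\epsilon^{2/N_0}$ |
| $*$ | $\epsilon^{-K(T+1)}$ | $\epsilon^{T-2}$ |

Under $H_2$, the sum of the weights at each sensor lies between 1 and $D+1$. Below, the constants implicit in $O(\cdot)$ and $\Omega(\cdot)$ depend only on $T$ and $D$.

For an observation vector $y$, let $X(y)$ be the sum of its letters, with $\circ$ counted as $0$ and $*$ as $T+1$. Then
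$$\mathcal P_1(y)=\pi\,\epsilon^{K(T+1-X(y))}$$
for some $\pi>0$ that does not depend on $y$. We distinguish three classes of vectors.

- A vector is *critical* if it contains $*$ and all its other letters are $0$ or $\circ$. Then $\mathcal P_1(y)=\pi$ and $\mathcal P_2(y)=\Omega(\epsilon^T)$.
- A vector is *light* if $X(y)<T+1$. Since $X(y)$ is a multiple of $1/T!$, we have $\mathcal P_1(y)\le\pi\epsilon^2$.
- All other vectors are *heavy*. They satisfy $\mathcal P_1(y)\ge\pi$ and $\mathcal P_2(y)\le\epsilon^{T+1}$. For vectors containing $*$, the last bound holds because the nonzero elements of $S$ exceed 3.

*A cooperative strategy.* The special sensor has at most $D$ letters and simply reports its letter. Under strategy $B$, the ordinary sensors merge $0$ with $\circ$, and an alarm is given exactly on the light and critical vectors. The miss probability is $O(\epsilon^{T+1})$. Let $b$ be the false alarm probability.

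Under strategy $A$, the ordinary sensors merge $T$ with $T+1$. If any of them sends the merged message, no alarm is given. Otherwise, the fusion center knows $y$ and acts as under $B$, except that it gives no alarm on $(*,\circ,\dots,\circ)$. This strategy has $P_F\le b-\pi$ and $P_M=O(\epsilon^T)$.

Let $\alpha=b-\epsilon\pi$. Using $A$ with probability $\epsilon$ and $B$ otherwise, we obtain
$$\overline\beta=O(\epsilon^{T+1}). \tag{5.6}$$

*Independent strategies.* By (5.6), it suffices to prove that $\beta=\Omega(\epsilon^T)$. Suppose instead that, along some sequence $\epsilon\to0$, there are feasible independent strategies with $P_M=o(\epsilon^T)$.

Let $r(y)$ be the probability of no alarm given $y$. Then $r(y)=o(1)$ whenever $\mathcal P_2(y)=\Omega(\epsilon^T)$, and in particular for critical $y$. The constraint $P_F\le b-\epsilon\pi$ gives
$$\sum_{y\text{ critical}}r(y)\ \ge\ \epsilon-O(\epsilon^2)+\sum_{y\text{ heavy}}(1-r(y)).$$
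Hence $r(y)\to1$ for every heavy $y$, and some critical $y^*$ satisfies $r(y^*)=\Omega(\epsilon)$.

For each sensor and letter, choose a most likely message and call it the *principal message* of that letter. Its conditional probability is at least $1/D$. Let $m(y)$ be the vector of principal messages for $y$, and let $f(m)$ be the probability of no alarm given the message vector $m$. Since $\Pr(m(y)\mid y)\ge D^{-N}$, we have
$$f(m(y))\to0\ \text{ if }\mathcal P_2(y)=\Omega(\epsilon^T),\qquad f(m(y))\to1\ \text{ if }y\text{ is heavy}. \tag{5.7}$$

Suppose that each of $T$ ordinary sensors assigns a common principal message to the same pair $x<x'$ in $S$. Take $n$ and $h$ from (5.5). Let $y$ have the letter $x$ at $n$ of these sensors, $h$ at the special sensor, and $0$ elsewhere. Define $y'$ in the same way, with $x'$ at those $n$ sensors. Then $\mathcal P_2(y)=\Omega(\epsilon^T)$, the vector $y'$ is heavy, and $m(y)=m(y')$. For small $\epsilon$, this contradicts (5.7).

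Call an ordinary sensor *faithful* if the $D$ letters of $S$ have distinct principal messages. We have just shown that fewer than $T\binom D2<N_0/2$ ordinary sensors are unfaithful. At a faithful sensor, every message is principal for exactly one letter of $S$.

Since $r(y^*)=\Omega(\epsilon)$, there exists a message vector $m$ with
$$\Pr(m\mid y^*)\,f(m)=\Omega(\epsilon).$$
We consider two cases.

Suppose first that $m_i$ is the principal message of $0$ at every faithful sensor. Obtain $y$ from $y^*$ by setting the letters of all faithful sensors to $0$. Then $\Pr(m\mid y)\ge D^{-N}\Pr(m\mid y^*)$, and so $r(y)=\Omega(\epsilon)$.

Otherwise, at some faithful sensor $i$, the message $m_i$ is principal for a nonzero $x\in S$. Let $y$ have $*$ at the special sensor, $y_i^*$ at sensor $i$, and $0$ elsewhere. Changing the letter of sensor $i$ to $x$ gives a heavy vector $y'$. Since $\Pr(m_i\mid y^*_i)=\Omega(\epsilon)$, we have $\Pr(m(y')\mid y)=\Omega(\epsilon)$. By (5.7), we again obtain $r(y)=\Omega(\epsilon)$.

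In either case, $y$ is critical and contains at most $N_0/2$ letters $\circ$. Therefore $\mathcal P_2(y)=\Omega(\epsilon^{T-1})$, and
$$P_M\ge r(y)\mathcal P_2(y)=\Omega(\epsilon^T).$$
This is a contradiction. Q.E.D.

*Corollary 5.1:* As $D\to\infty$,
$$\sup_N\kappa(N,D)=1+(1+o(1))\frac{\ln D}{D}.$$
The same formula holds for $\kappa(N,D)$, uniformly over $N\ge D^3$.

*Proof:* For the upper bound, let $\eta=(\ln D)^{-1/2}$ and $T=(1-3\eta)D/\ln D$. We use $\ln(1+t)\ge t/(1+t)$. For large $D$, the right-hand side of (5.1) is at most
$$3+\eta D+(1-2\eta)D+\ln D<D,$$
so Proposition 5.1 applies.

For the lower bound, let $T$ be the least positive integer with $T\ln T-3T\ge D$. Then $T=(1+o(1))D/\ln D$. For large $D$, Proposition 5.2 applies, with $TD^2+1\le D^3$. The result follows because $\kappa(N,D)$ is nondecreasing in $N$. Q.E.D.

*Remarks:*

1) The factor $\ln D$ requires many sensors. In (5.4), replace $z_i$ by $T/N$ and let $\eta=1/2$. If a sensor has no pair of type i), the numbers $x_i(k)+T/N$ decrease geometrically in $k$, which forces $(1+1/(2T))^{D-2}<N+1$. Thus, whenever $D\ge2+(2T+1)\ln(N+1)$, the proof of Proposition 5.1 goes through with pairs of type i) alone. Together with Corollary 4.1, this gives $\kappa(N,D)\le1+O((\ln N)/D)$.

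2) One additional bit per sensor is always at least as good as the coin. With $2D-1$ messages, each sensor can use the thresholds of both $A$ and $B$, and the fusion center can choose between the two strategies privately.

3) The lower bounds do not depend on atoms or on infinite likelihood ratios. Changing each sensor's distributions by at most $\delta$ in total variation changes every error probability by at most $N\delta$. By canceling alarms at random, we see that $\beta$ and $\overline\beta$ change by at most $N\delta(1+1/\alpha)$. We may therefore append a uniform random variable to each observation and perturb the examples so that the likelihood ratios are bounded and atomless.

4) The basic formulation in [9] uses a deterministic fusion rule and mentions randomized fusion as an extension. Our lower bounds on $\beta$ hold in that formulation as well, and the cooperative strategies in our examples are mixtures of deterministic ones. Our upper bounds on $\beta$ do use private randomization at the fusion center.

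5) We have not determined the exact value of $\kappa(N,D)$ for $D\ge3$.

## APPENDIX

We prove Lemma 2.1. Consider an independent strategy. At each sensor, discard the messages that have zero probability under both hypotheses, and number the rest in order of nondecreasing likelihood ratio.

By the Neyman–Pearson lemma, we can replace the fusion rule, without increasing either error probability, by a randomized threshold test on the product of these likelihood ratios. (The product is taken to be zero if any factor is zero.) This test is a mixture of two deterministic rules, each nondecreasing in every message. Unused message numbers are treated like the highest one in use.

Next, replace each quantizer by the threshold quantizer in which $t_k$ is the $\mathcal P_2$-probability of a message at most $k$. The distribution of the messages under $H_2$ does not change. Under $H_1$, the probability of a message at most $k$ becomes $G_i(t_k)$, which is no smaller than before. By monotonicity and independence, $P_F$ does not increase. This proves part a). It also shows that every cooperative strategy can be replaced by a mixture of monotone strategies.

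The functions $G_i$ are continuous, and there are finitely many deterministic fusion rules. Hence the pairs $(P_F,P_M)$ of monotone strategies form a compact set, whose convex hull is also compact. It follows that $\overline\beta$ is attained by a finite mixture of monotone strategies.

Optimizing the weights in this mixture is a linear program with one normalization constraint and one false alarm constraint. A basic optimal solution has at most two positive weights, and the false alarm constraint is tight if there are two. If $\overline\beta<\beta$, the strategies with positive weight cannot all be feasible. Thus there are two of them, with false alarm probabilities $a<\alpha<b$, and (2.1) follows. Q.E.D.

## REFERENCES

[1] C. Bennett and R. Sharpley, *Interpolation of Operators*. Boston: Academic Press, 1988.

[2] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy, "Information-distilling quantizers," *IEEE Trans. Inform. Theory*, vol. 67, 2021.

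[3] D. P. Bourne, T. O. Gallouët, Q. Mérigot, and A. Natale, "Semi-discrete convex order and Laguerre tessellation fitting," arXiv:2606.29913, 2026.

[4] Y. I. Han and T. Kim, "Randomized fusion rules can be optimal in distributed Neyman–Pearson detectors," *IEEE Trans. Inform. Theory*, vol. 43, 1997.

[5] J. D. Papastavrou and M. Athans, "The team ROC curve in a binary hypothesis testing environment," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 31, 1995.

[6] A. Pensia, V. Jog, and P.-L. Loh, "Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities," *IEEE Trans. Inform. Theory*, vol. 70, 2024.

[7] A. R. Reibman, "Performance and fault-tolerance of distributed detection networks," Ph.D. dissertation, Duke Univ., Durham, NC, 1987.

[8] R. R. Tenney and N. R. Sandell, Jr., "Detection with distributed sensors," *IEEE Trans. Aerosp. Electron. Syst.*, vol. AES-17, pp. 501–510, 1981.

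[9] J. N. Tsitsiklis, "Extremal properties of likelihood-ratio quantizers," *IEEE Trans. Commun.*, vol. 41, pp. 550–558, 1993.

[10] J. N. Tsitsiklis, "Decentralized detection," in *Advances in Statistical Signal Processing*, vol. 2, H. V. Poor and J. B. Thomas, Eds. Greenwich, CT: JAI Press, 1993.

[11] M. Whitmeyer, "Bins," arXiv:2609.27888, 2026.

[12] P. Willett and D. Warren, "The suboptimality of randomized tests in distributed and quantized detection systems," *IEEE Trans. Inform. Theory*, vol. 38, 1992.
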